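\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Permanent Failure of the Actor-Critic Midpoint Iteration on Smooth Finsler Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The midpoint tree method of Kasaura learns geodesics with an actor that minimizes the sum of two squared critic values and a critic that adds those values. We show that its idealized iteration, started from the cost prescribed for Finsler metrics, can fail permanently. For the Funk metric, the critic equals $1$ at every positive depth on all pairs at distance greater than $\Delta\approx1.745$, whereas it converges to the distance on convex sets of diameter less than $\Delta$. A similar failure occurs in the hyperbolic upper half-space. For every continuous symmetric actor loss that is strictly increasing in both arguments, and also for the maximum, we construct a smooth Finsler metric on an interval such that, at every positive depth, the critic underestimates some distance by any prescribed factor.
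\end{abstract}

\section{Introduction}

A shortest path can be built by inserting midpoints recursively. \citet{kasaura2025} proposed to learn this operation when a metric $F$ is known only infinitesimally. A critic starts from the cost $C(x,y)=F(x,y-x)$. At each depth, an actor chooses the point that minimizes the sum of the squared critic values of the two parts, and the next critic is the sum of these values.

The soundness theorem for this iteration is conditional. On a compact space, if actors and critics converge, the critics are eventually equicontinuous, and the limiting actor is continuous, then the limits are the true midpoints and distances. That paper leaves open when the iteration converges and when wrong limits can be excluded. One could hope for an unconditional theorem for smooth metrics and the prescribed cost, at least when geodesics are unique, or at least after changing the actor loss.

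We rule out both improvements. First, we analyze the original iteration on the Funk metric, a classical Finsler metric with unique geodesics and continuous midpoints. For every pair at distance greater than
\begin{equation}\label{eq:Delta}
\Delta:=4\ln\frac{4}{4-\sqrt2}\approx1.745,
\end{equation}
the generated path has at most two nontrivial segments, however deep the tree is. The constant is sharp. The iteration also fails for long vertical descents in the hyperbolic upper half-space, so asymmetry of the metric is not the cause.

Second, we show that no continuous, symmetric, strictly increasing loss is sound on all Finsler metrics, even in dimension one. The same holds for the maximum of the two parts, although this loss repairs the Funk example. In particular, every $\ell^p$ loss with $1\le p\le\infty$ fails. The metric that we construct depends on the loss. For $1<p<\infty$, the failure survives all sufficiently small perturbations of that metric.

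\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Actor loss & Metric & Critic at every depth $i\ge1$\\
\hline
$a^2+b^2$ & Funk, any dimension & equals $1$ whenever $d>\Delta$\\
$a^2+b^2$ & hyperbolic, any dimension & equals $1$ on descents with $d\ge5$\\
any strict loss (\S~\ref{subsec:runs}) & Finsler interval & below $d/R$ on some pair\\
$\max\{a,b\}$ & Riemannian interval & below $d/R$ on some pair\\
\hline
\end{tabular}
\caption{Summary of the examples. Here $d$ is the true distance, descents are vertical, and $R$ is any prescribed number.}
\end{table}

All results concern the idealized iteration, in which there is no sampling or function approximation. We make no claim about the training of neural networks.

\section{Related Works}

\subsection{Midpoint Trees}
The closest work is \citet[\S~4]{kasaura2025}. It gives a spurious solution of the limiting functional equations with a discontinuous actor, in which the critic is $1$ on all distant pairs. That solution is written down directly and is not derived from the Finsler cost. It also shows that the loss $a+b$ fails for costs that are concave functions of the distance, which is the reason for introducing squares. In both examples the actor returns an endpoint, and we use the same mechanism. Our contribution is to show that the iteration itself enters such a state from the prescribed cost of a smooth metric, and that it does so for a whole class of losses.

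\subsection{Divide-and-Conquer Value Learning}
Composing values through an intermediate state goes back to \citet{kaelbling1993}, and it underlies sub-goal trees \citep{jurgenson2020} and transitive reinforcement learning \citep{park2025}. These methods start from costs of feasible transitions or segments. \citet{chowdhury2026} show that the transitive update has a biased fixed point under stochastic dynamics. Our setting is deterministic, and the error comes from long pairs whose initial cost is less than their distance.

\subsection{Discrete Geodesics}
\citet{rumpf2015} define discrete geodesics by minimizing a sum of squared local costs over all waypoints at once, and they prove convergence in a Riemannian setting. The midpoint iteration differs in that it selects a point by squares but passes on a length. That discrete length can reward a single long jump is known from work on shape spaces \citep{rumpf2013}.

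\section{Preliminaries and Notation}

\subsection{Costs and Chains}
Let $X\subseteq\mathbb R^n$ be compact and convex, and let $F$ be a Finsler metric on a neighborhood of $X$. We do not require $F(x,v)=F(x,-v)$. Let $d(x,y)$ be the infimum of the lengths of curves in $X$ from $x$ to $y$. The cost
\begin{equation}
C(x,y):=F(x,y-x)
\end{equation}
is the one in \citet[\S~4.4]{kasaura2025} for the standard coordinates. It is continuous and lies between two positive multiples of $|y-x|$.

For $W:X\times X\to[0,\infty)$, the \textit{$W$-cost} of a chain $p_0,\ldots,p_N$ is $\sum_jW(p_{j-1},p_j)$. The \textit{closure} of $W$ assigns to $(x,y)$ the infimum of the $W$-costs of chains from $x$ to $y$. It satisfies the triangle inequality.

\subsection{Losses and Runs}\label{subsec:runs}
A \textit{loss} is a continuous symmetric function $\Phi:[0,\infty)^2\to\mathbb R$ that is non-decreasing in each argument and for which $\Phi(\cdot,0)$ is strictly increasing. It is \textit{strict} if it is strictly increasing in each argument. The original loss $a^2+b^2$ is strict, while $\max\{a,b\}$ is a loss that is not strict.

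We consider critics $V_i:X\times X\to[0,\infty)$ and actors $\pi_i:X\times X\to X$ with
\begin{equation}
V_0=C,\qquad V_{i+1}(x,y)=V_i(x,\pi_i(x,y))+V_i(\pi_i(x,y),y).
\end{equation}
We call $V_i(x,z)$ and $V_i(z,y)$ the \textit{legs} of $z$, and put $L_i(x,z,y):=\Phi(V_i(x,z),V_i(z,y))$. The sequence is a \textit{run} if $\pi_0(x,y)$ minimizes $L_0(x,\cdot,y)$ and
\begin{equation}\label{eq:run}
L_i(x,\pi_i(x,y),y)\le\Phi(V_i(x,y),0)\qquad\text{for all }i\ge0.
\end{equation}
That is, no actor does worse than returning an endpoint. The sequence is an \textit{exact run} if every $\pi_i(x,y)$ minimizes $L_i(x,\cdot,y)$. Exact runs are runs, because $V_i(y,y)=0$ by induction. For $\Phi=a^2+b^2$, they are the iteration of \citet[\S~4.3]{kasaura2025}.

The critics may be discontinuous, so the later minima need not be attained. This is why we work with runs, which always exist and which allow arbitrary tie-breaking. The path of depth $D$ is generated by applying $\pi_{D-1}$ first and $\pi_0$ last, and its $C$-cost is $V_D$.

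\begin{lemma}\label{lem:basic}
The following hold for every run.
\begin{enumerate}
\item Both legs of $\pi_i(x,y)$ are at most $V_i(x,y)$. Hence $V_i\le2^iC$.
\item If $W$ satisfies the triangle inequality and $V_j\ge W$, then $V_i\ge W$ for all $i\ge j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:run}), since $\Phi(a,b)\ge\Phi(\max\{a,b\},0)$. The second follows by induction on $i$.
\end{proof}

In particular, $V_i$ is bounded below by a positive multiple of $|y-x|$. Thus $V_i$ is positive off the diagonal, and $\pi_i(x,x)=x$.

\section{Theoretical Results}
We treat the original loss on the Funk metric in \S~\ref{subsec:funk} and on hyperbolic space in \S~\ref{subsec:hyp}. In \S~\ref{subsec:trap}, we give a condition on $V_1$ alone under which no later step can correct the critic. We apply it to general losses in \S~\ref{subsec:all}.

\subsection{Funk Metric}\label{subsec:funk}
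Let $\Omega\subseteq\mathbb R^n$ be a bounded open convex set whose boundary is smooth and positively curved (any bounded open interval if $n=1$). Its Funk metric is
\[
F(x,v):=\inf\{t>0\mid x+v/t\in\Omega\}.
\]
For $x\ne y$, let $q$ be the point where the ray from $x$ through $y$ meets $\partial\Omega$. Then $d(x,y)=\ln(|x-q|/|y-q|)$, and straight segments are the only minimizing geodesics \citep[Theorem~6.1 and Corollary~8.7]{papadopoulos2009}. Thus midpoints are unique and continuous. Since $F(x,y-x)=|y-x|/|q-x|$, the cost is a function of the distance:
\begin{equation}
C=f_0(d),\qquad\text{where }f_i(t):=2^i\bigl(1-e^{-t/2^i}\bigr).
\end{equation}

\begin{lemma}\label{lem:split}
Let $t\ge0$. Every minimizer of $f_0(s)^2+f_0(s')^2$ over $s,s'\ge0$ with $s+s'\ge t$ satisfies $s+s'=t$ and
\[
f_0(s)+f_0(s')=\min\{1,f_1(t)\}.
\]
If $t\le2^i\ln4$, the only minimizer of $f_i(s)^2+f_i(s')^2$ over the same set is $s=s'=t/2$.
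\end{lemma}
\begin{proof}
Since $f_0$ is strictly increasing, a minimizer has $s+s'=t$. Put $u:=e^{-s}+e^{-s'}$, which ranges over $[2e^{-t/2},1+e^{-t}]$. Then
\[
f_0(s)^2+f_0(s')^2=(u-1)^2+1-2e^{-t},\qquad f_0(s)+f_0(s')=2-u.
\]
The minimum is attained exactly at $u=\max\{1,2e^{-t/2}\}$, which gives the first claim. If $t\le\ln4$, this value of $u$ forces $s=s'$. The claim for $f_i$ follows by scaling.
\end{proof}

\begin{proposition}\label{prop:funk}
Let $X\subseteq\Omega$ be compact and convex, let $F$ be the Funk metric, and let $\Phi=a^2+b^2$.
\begin{enumerate}
\item If $d(x,y)>\Delta$, then every run has $V_i(x,y)=1$ and $\pi_i(x,y)\in\{x,y\}$ for all $i\ge1$.
\item If $d<\Delta$ on $X\times X$, then exact runs exist. In each of them, $\pi_i$ is the midpoint map and $V_{i+1}=f_{i+1}(d)$ for all $i\ge1$. In particular, $V_i\to d$ uniformly.
\end{enumerate}
\end{proposition}
\begin{proof}
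Fix $x,y$ and write $t=d(x,y)$, $s=d(x,z)$, and $s'=d(z,y)$. We always have $s+s'\ge t$, and every decomposition with equality occurs on the segment from $x$ to $y$. Lemma~\ref{lem:split} therefore gives
\begin{equation}\label{eq:V1}
V_1=\min\{1,f_1(d)\}.
\end{equation}
This is a concave non-decreasing function of $d$ that vanishes at $0$, so it satisfies the triangle inequality. By Lemma~\ref{lem:basic}, $V_i\ge V_1$ for all $i\ge1$. Note that $f_1(\ln4)=1$, $2f_1(\Delta/2)^2=1$, and $\ln4<\Delta<2\ln4$.

Suppose that $t>\Delta$, $i\ge1$, and $z\notin\{x,y\}$. If $\max\{s,s'\}\ge\ln4$, one leg is at least $1$ and the other is positive, so $L_i(x,z,y)>1$. Otherwise $t<2\ln4$, and Lemma~\ref{lem:split} gives
\[
L_i(x,z,y)\ge f_1(s)^2+f_1(s')^2\ge2f_1(t/2)^2>1.
\]
Thus, if $V_i(x,y)=1$, then (\ref{eq:run}) forces $\pi_i(x,y)\in\{x,y\}$ and $V_{i+1}(x,y)=1$. Since $V_1(x,y)=1$, the first claim follows.

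Now suppose that all distances are less than $\Delta$. At depth $1$, the midpoint has loss $2f_1(t/2)^2<1$, whereas any $z$ with $\max\{s,s'\}\ge\ln4$ has loss at least $1$. Among the remaining points, the midpoint is the only minimizer by Lemma~\ref{lem:split}. Hence $V_2=f_2(d)$. The same lemma gives the claim for $i\ge2$ by induction. Finally, $0\le t-f_i(t)\le t^2/2^{i+1}$.
\end{proof}

\begin{remark}
The failure affects most goals in high dimensions. For $x\in\Omega$, the set $\{y\mid d(x,y)\le\Delta\}$ is $x+c(\overline\Omega-x)$, where $c=1-e^{-\Delta}\approx0.825$. As $X$ exhausts $\Omega$, the volume fraction of goals covered by the first claim therefore tends to $1-c^n$. This is about $32\%$ for $n=2$ and $74\%$ for $n=7$.
\end{remark}

\subsection{Hyperbolic Space}\label{subsec:hyp}
The same value $1$ appears for a Riemannian metric. In the upper half-space $\{x_n>0\}$ with $F(x,v)=|v|/x_n$, a vertical descent has cost $f_0(d)$. Other pairs do not, so we need an additional estimate.

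\begin{proposition}\label{prop:hyp}
Let $X$ be a compact convex subset of the upper half-space, let $F(x,v)=|v|/x_n$, and let $\Phi=a^2+b^2$. If $y\in X$ lies vertically below $x\in X$ and $d(x,y)\ge5$, then every run has $V_i(x,y)=1$ and $\pi_i(x,y)\in\{x,y\}$ for all $i\ge1$.
\end{proposition}
See Appendix~\ref{app:hyp} for the proof. Convexity is meant in the Euclidean sense. Closed hyperbolic balls are examples, and they are also geodesically convex.

\subsection{Traps}\label{subsec:trap}
For a general loss, $V_1$ has no closed form and need not attain its infimum on a compact set. The next criterion requires neither.

Let $h_0$ and $h$ be the closures of $C$ and $V_1$, respectively. Every value of $V_1$ is the $C$-cost of a chain, so $h_0\le h\le V_1\le2C$. Hence $h$ is continuous and positive off the diagonal. By Lemma~\ref{lem:basic}, $V_i\ge h$ for all $i\ge1$.

A pair $P=(x^*,y^*)$ of distinct points is a \textit{trap of value $m$} if the following hold.
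\begin{enumerate}
\item[(T1)] $h(P)=m$, and there are pairs $P_j\to P$ with $V_1(P_j)\to m$.
\item[(T2)] $\Phi(h(x^*,z),h(z,y^*))>\Phi(m,0)$ for all $z\notin\{x^*,y^*\}$.
\end{enumerate}

\begin{proposition}\label{prop:trap}
If a run has a trap $P$ of value $m$, then $V_i(P_j)\to m$ as $j\to\infty$ for every $i\ge1$. If the run is exact, then also $V_i(P)=m$ and $\pi_i(P)\in\{x^*,y^*\}$ for every $i\ge3$.
\end{proposition}
\begin{proof}
We first show that, for $i\ge1$ and any pairs $Q_j=(x_j',y_j')\to P$,
\begin{equation}\label{eq:key}
\limsup_jL_i(x_j',\pi_i(Q_j),y_j')\le\Phi(m,0)\quad\Longrightarrow\quad V_{i+1}(Q_j)\to m.
\end{equation}
By compactness, it suffices to consider a subsequence on which $\pi_i(Q_j)\to z$. Since $V_i\ge h$ and $h$ is continuous, (T2) gives $z\in\{x^*,y^*\}$. One leg then tends to $0$, because $V_i\le2^iC$. The other has upper limit at most $m$, because $\Phi(\cdot,0)$ is strictly increasing. Together with $V_{i+1}\ge h$, this proves (\ref{eq:key}).

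The first claim follows from (\ref{eq:run}) and (\ref{eq:key}) by induction on $i$.

Suppose that the run is exact, and write $P_j=(x_j,y_j)$. For the pair $(x^*,y_j)$ at depth $1$, the loss of the candidate $x_j$ tends to $\Phi(0,m)$. So (\ref{eq:key}) gives $V_2(x^*,y_j)\to m$. For the pair $P$ at depth $2$, the loss of the candidate $y_j$ then tends to $\Phi(m,0)$. So (\ref{eq:key}) with $Q_j=P$ gives $V_3(P)=m$. From then on, (\ref{eq:run}) and (T2) force the actor to return an endpoint.
\end{proof}

\subsection{General Losses}\label{subsec:all}
The maximum is a natural candidate for a better loss. On the Funk metric, it selects the midpoint at every depth and gives $V_i=f_i(d)$, because each $f_i$ is strictly increasing. Our main result shows that neither this loss nor any strict loss works in general.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a strict loss or $\max\{a,b\}$, and let $R>1$. There is a Finsler metric $F$ on a compact interval such that every run has a trap $P$ whose value $m$ satisfies $d(P)>Rm$. Consequently:
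\begin{enumerate}
\item In every run and at every depth $i\ge1$, some pair has $V_i<d/R$.
\item In every exact run, $V_i(P)=m$ for all $i\ge3$, and the path generated for $P$ has at most nine distinct points at every depth.
\end{enumerate}
For the maximum, $F$ can be chosen Riemannian. For $\Phi=a^p+b^p$ with $1<p<\infty$, it can be chosen so that, for some $\delta>0$, the same conclusions hold for every Finsler metric between $(1-\delta)F$ and $(1+\delta)F$.
\end{theorem}

The two numbered claims follow from Proposition~\ref{prop:trap} and the continuity of $d$. The traps are constructed in Appendix~\ref{app:strict} for strict losses and in Appendix~\ref{app:max} for the maximum.

The main construction for strict losses uses three regions: a short cheap region at the left end, a moderately expensive middle region, and a very expensive final region. Moving left is also very expensive. For nearby goals, the first actor inserts a point of the middle region, and $V_1$ rises noticeably above $C$. Beyond a certain goal, the insertion no longer lowers the loss, and $V_1$ drops back to approximately $C$. This drop creates the trap. The insertions that were competitive at depth $0$ are no longer competitive at depth $1$, because their first legs have been corrected upward. For the maximum, the drop instead occurs where the actor begins to step back to the cheapest point.

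\section{Conclusion and Future Work}
We showed that smoothness and uniqueness of geodesics do not make the midpoint iteration sound, and that no strict loss, nor the maximum, makes it sound on all Finsler metrics. The conditional theorem of \citet{kasaura2025} is not contradicted. Rather, its assumptions on the limit cannot be derived from these geometric properties.

Our argument uses the additive critic update. It does not apply to the update
\[
U_0=C,\qquad U_{i+1}(x,y)^2=2\min_z\bigl(U_i(x,z)^2+U_i(z,y)^2\bigr),
\]
for which $U_i^2$ is the minimal discrete energy of \citet{rumpf2015} with $2^i$ segments. The following questions remain open.
\begin{itemize}
\item Is there a sound loss that is not monotone, or one that changes with the depth?
\item Can the metric in Theorem~\ref{thm:main} be chosen Riemannian for every strict loss? Our general construction uses asymmetry.
\item Do noise and function approximation let the practical algorithm leave a trap?
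\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:hyp}}\label{app:hyp}
Let $\rho(x,y):=\max\{0,\ln(x_n/y_n)\}$. It satisfies the triangle inequality, and so does $f_0(\rho)$. We have $C\ge f_0(\rho)$, with equality on vertical descents. Hence $V_1\ge f_0(\rho)$.

\begin{lemma}\label{lem:hyp}
For any $x,y\in X$ with $y_n\le x_n/8$, we have $V_1(x,y)\ge1$.
\end{lemma}
\begin{proof}
By dilation, we may assume that $x_n=1$. Let $z=\pi_0(x,y)$, and put
\[
\eta=z_n,\quad a=|z-x|,\quad b=|y-z|/\eta,\quad r=y_n/\eta,\quad I=\langle z-x,y-z\rangle.
\]
Suppose that $a+b<1$. Half the gradient of the loss at $z$ is $(z-x)-(y-z)/\eta^2-(b^2/\eta)e_n$. Since $X$ is convex, its inner products with $x-z$ and $y-z$ are non-negative. This gives
\begin{equation}\label{eq:foc}
I\ge a^2\eta^2+b^2\eta(1-\eta),\qquad I\ge b^2r.
\end{equation}
Note also that $\eta\ge1-a$ and $I\le ab\eta$.

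If $a>b$, the first inequality in (\ref{eq:foc}) gives $b(a-b)\ge\eta(a^2-b^2)$. Thus $b\ge(1-a)(a+b)$, which means $a+b\ge1$, a contradiction.

If $a\le b$, then $\eta>1/2$ and $r<1/4$. With $\beta:=1-r$, we have $3/4<\beta\le b<1$ and $a<1/4$. Put $u:=\eta-(1-a)\ge0$ and $w:=b-\beta\ge0$. The vertical components of $z-x$ and $(y-z)/\eta$ are $-(a-u)$ and $-\beta$. Their horizontal components therefore have squared norms at most $2au$ and $2bw$. So $J:=I/\eta$ satisfies $J\le ab$ and
\[
J\le(a-u)\beta+2\sqrt{abuw}\le ab-u\beta+b^2w+au/b.
\]
By the second inequality in (\ref{eq:foc}) and $r=1-b+w$,
\[
\begin{split}
b^2(1-b)+b^2w&\le(1-a)J+uJ\\
&\le(1-a)ab+b^2w+(1-a)u\Bigl(-\beta+\frac ab+\frac{ab}{1-a}\Bigr).
\end{split}
\]
The last parenthesis is at most $-3/4+1/3+1/3<0$. Hence $b(1-b)\le a(1-a)$, that is, $(b-a)(1-a-b)\le0$. This is again a contradiction.
\end{proof}

By concavity, $f_0(t)\ge2t/5$ on $[0,\ln8]$. With Lemmas~\ref{lem:basic} and~\ref{lem:hyp}, this gives $V_i\ge\min\{1,2\rho/5\}$ for all $i\ge1$.

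Let $(x,y)$ be a vertical descent with $d(x,y)=\rho(x,y)\ge5$. We have $L_0(x,z,y)\ge f_0(\rho(x,z))^2+f_0(\rho(z,y))^2$, with equality on the vertical segment. So the legs of $\pi_0(x,y)$ are the values of $f_0$ at a minimizer in Lemma~\ref{lem:split}, and $V_1(x,y)=1$. For any $z\notin\{x,y\}$, one of $\rho(x,z)$ and $\rho(z,y)$ is at least $5/2$. Hence, at every depth $i\ge1$, one leg of $z$ is at least $1$ and the other is positive. The claim follows from (\ref{eq:run}) by induction. \qed

\subsection{Proof of Theorem~\ref{thm:main} for Strict Losses}\label{app:strict}
We distinguish two cases according to whether the following condition holds:
\begin{equation}\label{eq:case}
\text{there are }a,K>0\text{ with }\Phi(a-t,Kt)\ge\Phi(a,0)\text{ for all }t\in[0,a].
\end{equation}

\subsubsection*{Case 1: condition (\ref{eq:case}) holds}
Choose $K'>\max\{K,e^R\}$. On $[0,a]$, take $F(x,v)=g(x)|v|$, where $g$ is smooth, $g(0)=1$, and $g(x)\ge\min\{a/(a-x),K'\}$. Then $C(0,a)=a$ and $d(0,a)\ge a\ln K'>Ra$.

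Since $g\ge1$, we have $h_0(0,z)\ge z$. The function $\varphi(z):=\min\{a,K'(a-z)\}$ is concave and non-increasing, and $\varphi(a)=0$. For $x<y$, it follows that
\[
\varphi(x)-\varphi(y)\le(y-x)\frac{\varphi(x)}{a-x}\le C(x,y).
\]
The inequality $\varphi(x)-\varphi(y)\le C(x,y)$ is trivial for $x\ge y$. Hence $h_0(z,a)\ge\varphi(z)$.

By strictness and (\ref{eq:case}), $\Phi(z,\varphi(z))>\Phi(a,0)$ for $0<z<a$. Since both $C$ and $h$ are at least $h_0$, the first actor returns an endpoint for $(0,a)$, and this pair is a trap of value $a$.

\subsubsection*{Case 2: condition (\ref{eq:case}) fails}
This case includes $a^p+b^p$ for $p>1$, as one sees by taking $t$ small.

\paragraph{Choice of constants.}
Call $(\gamma,y)\in[1,3]\times(0,2]$ \textit{idle} if
\begin{equation}\label{eq:idle}
\Phi(\gamma z,3(y-z))\ge\Phi(\gamma y,0)\qquad\text{for all }0\le z\le\min\{y,1\}.
\end{equation}
An idle pair with $y\le1$ would give (\ref{eq:case}) with $a=\gamma y$ and $K=3/\gamma$. So all idle pairs have $y>1$, and they form a compact set. This set contains $(1,2)$.

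Let $m_0\le2$ be the minimum of $\gamma y$ over idle pairs, and let $(\gamma_0,y_0)$ be the minimizer with the largest $\gamma$. Since $\gamma_0<3$ and $y_0>1$, we have $\gamma_0+3(y_0-1)>m_0$. Choose $1<y_1<y_2<y_0$ with
\begin{equation}\label{eq:y1}
\gamma_0+3(y_1-1)>m_0.
\end{equation}

\paragraph{The metrics.}
For $\varepsilon\in(0,1]$ and $\delta\in(0,1/4)$, choose a smooth non-decreasing function $g$ on $X=[0,2]$ with
\[
g(0)=\gamma_0,\qquad g=3+\varepsilon\text{ on }[\delta,1],\qquad g=1/\delta\text{ on }[1+\delta,2].
\]
Put $\Lambda:=(1+\max g')/\delta$ and $A:=[0,\delta]$. Define $F(x,v)=g(x)v$ for $v\ge0$ and $F(x,v)=\Lambda|v|$ for $v<0$. This is a Finsler metric. Let $\mathcal F(\varepsilon,\delta)$ be the set of all Finsler metrics between $(1-\delta)F$ and $(1+\delta)F$.

We consider sequences of such metrics with $\delta\to0$, each with an arbitrary run, and we suppress the sequence index. We pass to subsequences so that bounded quantities converge, and write $\hat p$ for the limit of a point $p$.

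A chain from $p$ to $q$ of $C$-cost at most $M$ moves left by at most $2M/\Lambda\le2M\delta$ in total. Thus $g\ge g(p)-2M\delta$ at all of its points. If $q\ge p$, its cost is consequently at least $(1-\delta)(g(p)-2M\delta)(q-p)$. We obtain the following fact.
\begin{enumerate}
\item[(F)] If $p\ge\delta$ and $h_0(p,q)$ is bounded, then $\hat p\le\hat q$ and
\[
\lim h_0(p,q)\ge(3+\lim\varepsilon)(\hat q-\hat p).
\]
Moreover, $\hat p<\hat q$ is possible only if $\hat p\le1$.
\end{enumerate}

\paragraph{The first actor.}
Let $x\in A$, $g(x)\to\gamma\ge\gamma_0$, and $\hat y>0$. Put $z=\pi_0(x,y)$. Its legs are at most $C(x,y)$, which tends to $\gamma\hat y$. The limit of the first leg is at least $\gamma\hat z$, and $\hat z\le\hat y$ by (F). There are two possibilities.
\begin{enumerate}
\item[(a)] If $0<\hat z<\hat y$, then (F) shows that $\hat z\le1$ and that the second leg has limit at least $(3+\lim\varepsilon)(\hat y-\hat z)$.
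\item[(b)] If $\hat z\in\{0,\hat y\}$, then one leg has limit at least $\gamma\hat y$. For $\hat z=\hat y$ this is the first leg. For $\hat z=0$ it is the second, because $g(z)\ge g(x)-o(1)$.
\end{enumerate}

We first apply this to $(x,y)=(0,y_0)$ with $\varepsilon$ fixed. The limiting loss of $z$ is at most $\Phi(m_0,0)$ by (\ref{eq:run}). In (a), it would be at least $\Phi(\gamma_0\hat z,(3+\varepsilon)(y_0-\hat z))$, which exceeds $\Phi(m_0,0)$ by (\ref{eq:idle}) and strictness. So (b) holds, and strictness forces the legs to tend to $m_0$ and $0$. Thus $V_1(0,y_0)\to m_0$ along every such sequence.

We can therefore choose $\varepsilon_k=1/k$ and $\delta_k\to0$ such that
\begin{equation}\label{eq:upper}
V_1(0,y_0)\le m_0+1/k
\end{equation}
for every metric in $\mathcal F(\varepsilon_k,\delta_k)$ and every run. From now on, we take an arbitrary such metric and run for each $k$. It suffices to find the required trap for all large $k$.

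Now $\varepsilon\to0$, so $\gamma\le3$. Let $v:=\lim V_1(x,y)$. In (a), we have $v\ge\gamma_0\hat z+3(\hat y-\hat z)$ with $\hat z\le1$ and $\hat z<\hat y$. In (b), the limiting loss is at least $\Phi(\gamma\hat y,0)$. Comparing $z$ with each fixed candidate in $(0,\min\{\hat y,1\})$ then shows that $(\gamma,\hat y)$ is idle, so $v\ge\gamma\hat y\ge m_0$. By (\ref{eq:y1}) and the choice of $(\gamma_0,y_0)$, these bounds give the following for $x\in A$.
\begin{enumerate}
\item[(C1)] We have $v\ge\gamma_0\hat y$, and the inequality is strict if $0<\hat y<y_0$. (For $\hat y=0$, the bound is trivial.)
\item[(C2)] If $\hat y\ge y_1$, then $v\ge m_0$, with equality only if $\hat y=y_0$.
\end{enumerate}

\paragraph{The candidate trap.}
For each $k$, let $m$ be the infimum of $V_1$ on $A\times[y_1,2]$, and let $P=(x^*,y^*)$ be a limit point of a minimizing sequence. By (\ref{eq:upper}) and (C2), $m\to m_0$. Applying (C2) to pairs of this set that are within $1/k$ of $P$ and have $V_1\le m+1/k$ shows that $y^*\to y_0$. Hence
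\[
d(P)\ge(1-\delta)(y^*-1-\delta)/\delta\to\infty,
\]
so $d(P)>Rm$ for large $k$.

\paragraph{Lower bounds for $h$.}
Any chain from $x\in A$ to $z\notin A$ has a step that leaves $A$. Therefore,
\begin{equation}\label{eq:exit}
h(x,z)\ge\inf_{x'\in A,\ y'>\delta}\bigl(V_1(x',y')+h_0(y',z)\bigr).
\end{equation}
We derive two consequences.
\begin{enumerate}
\item[(D1)] For large $k$, $h\ge m$ on $A\times[y_2,2]$.
\item[(D2)] If $x\in A$, $0<\hat z<y_0$, and $h(x,z)$ is bounded, then $\lim h(x,z)>\gamma_0\hat z$.
\end{enumerate}
If (D1) failed along a subsequence, we could choose $z\ge y_2$ and $x',y'$ for which the sum in (\ref{eq:exit}) is less than $m$. Then $y'<y_1$ by the definition of $m$, and so $\hat y'\le1$ by (F). By (C1) and (F), the limit of the sum would be at least
\[
\gamma_0\hat y'+3(\hat z-\hat y')\ge\gamma_0+3(y_2-1)>m_0,
\]
a contradiction. For (D2), choose $x',y'$ within $1/k$ of the infimum in (\ref{eq:exit}). If $\hat y'<\hat z$, the limit is at least $\gamma_0\hat y'+3(\hat z-\hat y')>\gamma_0\hat z$. If $\hat y'=\hat z$, we use the strict inequality in (C1).

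\paragraph{Verification.}
By (D1), $h(P)\ge m$. The reverse inequality follows from $h\le V_1$ and the continuity of $h$. This proves (T1).

For (T2), let $z\notin\{x^*,y^*\}$. If $z\in A\cup[y_2,2]$, then one of $h(x^*,z)$ and $h(z,y^*)$ is at least $m$ by (D1), and the other is positive. Strictness gives (T2).

Suppose that (T2) fails along a subsequence with $z\in(\delta,y_2)$. Then $h(x^*,z)$ and $h(z,y^*)$ are both at most $m$. By (F), $\hat z\le1$ and $\lim h(z,y^*)\ge3(y_0-\hat z)$. Since $3y_0>m_0$, we have $\hat z>0$. Now (D2), strictness, and (\ref{eq:idle}) give
\[
\lim\Phi(h(x^*,z),h(z,y^*))>\Phi(\gamma_0\hat z,3(y_0-\hat z))\ge\Phi(m_0,0).
\]
This contradicts $m\to m_0$. Thus $P$ is a trap for all large $k$. The metrics in $\mathcal F(\varepsilon_k,\delta_k)$ were arbitrary, so the claim about perturbations follows as well. \qed

\subsection{Proof of Theorem~\ref{thm:main} for the Maximum}\label{app:max}
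Let $0<\sigma\le1/100$ and $\lambda:=\sigma^2$. On $X=[0,2]$, take $F(x,v)=g(x)|v|$, where $g$ is smooth and
\[
g=\frac1{1-x}\text{ on }[0,\tfrac34],\qquad
\frac1{1-x}\le g\le\frac1\lambda\text{ on }[\tfrac34,\tfrac78],\qquad
g=\frac1\lambda\text{ on }[\tfrac78,2].
\]
Put $A:=[0,0.6]$. We show that
\[
P=(x^*,y^*):=\Bigl(\sigma,\frac1{1-\sigma}\Bigr)\quad\text{is a trap of value}\quad m:=\frac{1+\sigma}{1-\sigma}<1.25.
\]
Since $d(P)\ge1/(8\lambda)$, the theorem then follows by taking $\sigma$ small.

\paragraph{The first critic.}
Let $(x,y)\in A\times[0.99,2]$. Among the candidates $z\ge7/8$, the least loss is
\[
E:=\frac{y-x}{1-x+\lambda}>0.9.
\]
It is attained only at $z=y-\lambda E$, where both legs equal $E$.

Suppose that $V_1(x,y)<1.25$. Then $z=\pi_0(x,y)$ is less than $7/8$. Its second leg is at least $1+(y-1)/(1-z)\ge0.92$, so its first leg is less than $0.33$. This forces $z<3/4$, because $C(x,z)\ge0.375$ otherwise. Near $z$, the loss therefore equals $1+(y-1)/(1-z)$. For $y<1$, this is strictly decreasing in $z$, and for $y=1$, it exceeds $E$. Both contradict optimality. Hence $y>1$, $z=0$, and $y\le E$.

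We conclude that, on $A\times[0.99,2]$, either $V_1\ge1.25$, or
\[
V_1(x,y)=\psi(x,y):=y+\frac x{1-x}
\]
and $(x,y)$ belongs to the compact set
\[
H:=\{(x,y)\in A\times[0.99,2]\mid y(x-\lambda)\ge x\}.
\]
On $H$, we have $x>\lambda$ and $\psi\ge x/(x-\lambda)+x/(1-x)$. The right side is strictly convex and stationary at $x=\sigma$. So $P$ is the unique minimizer of $\psi$ on $H$, and $\psi(P)=m$.

Conversely, if $x=\sigma$ and $y^*<y\le2$, then $y<E$. The candidate $0$ has loss $y$, and every other candidate has a larger loss. Hence $V_1(\sigma,y)=\psi(\sigma,y)\to m$ as $y\downarrow y^*$, and $h(P)\le m$.

\paragraph{Lower bounds for $h$.}
Let $Y:=[y^*-2\lambda,y^*+2\lambda]$ and $m':=1+2.5(y^*-2\lambda-1)$. Then $Y\subseteq(1,1.02)$ and $m<m'<1.25$. We claim that
\begin{equation}\label{eq:mid}
h_0(z,y)\ge m'\qquad\text{for }z\in[0.6,0.99]\text{ and }y\in Y.
\end{equation}
A chain from $z$ to $y$ that stays in $[7/8,2]$ has $C$-cost at least $0.01/\lambda\ge100$. Otherwise, let $p$ be its last point less than $7/8$. Since $1\le g\le1/\lambda$, the cost is at least
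\[
|z-p|+g(p)(y-p)\ge|z-p|+1+\frac{y-1}{1-p}\ge1+2.5(y-1).
\]
The last step is immediate for $p\ge0.6$. For $p<0.6$, it holds because $p\mapsto(y-1)/(1-p)$ has slope less than $1$ on $[0,0.6]$. This proves (\ref{eq:mid}).

Now let $(x,y)\in A\times Y$. Any chain from $x$ to $y$ has a step $(x',y')$ that leaves $A$. If $y'\le0.99$, its $V_1$-cost is at least $m'$ by (\ref{eq:mid}). Otherwise, the cost is at least $1.25$, or else $(x',y')\in H$ and the cost is at least
\[
|x-x'|+\psi(x',y')+|y'-y|.
\]
Since $H$ is compact and $P$ is the unique minimizer of $\psi$ on it, $h\ge m$ on $A\times Y$, with strict inequality except at $P$. In particular, (T1) holds.

\paragraph{Verification of (T2).}
For $z\in A\setminus\{x^*\}$, we have just shown that $h(z,y^*)>m$. For $z\in Y\setminus\{y^*\}$, we have shown that $h(x^*,z)>m$. For $z\in[0.6,0.99]$, we use (\ref{eq:mid}). Finally, let $z\in[0.99,2]\setminus Y$. A chain from $z$ to $y^*$ must leave the $2\lambda$-neighborhood of $z$, on which $g=1/\lambda$. Hence $h(z,y^*)\ge2>m$. \qed

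\end{document}
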